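# A truncation proof of an exponential Efron-Stein inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The main result of [7] is the entropy bound $S_f(\beta)\le \frac{\beta^2}{2}E_{\beta f}[V^+(f)]$ for $\beta>0$ and bounded measurable functions $f$ of independent variables. This note gives a simpler, self-contained proof, with the same hypotheses and the same constant (Theorem 2 below).

The proof in [7] is the only earlier one with this constant that I know. It writes the entropy as a double integral of thermal variances, as in [6]. It then embeds each variance in a two-parameter family of tilted expectations, and shows by Chebyshev's association inequality that this family is monotone in each parameter.

Here all of these steps are replaced by one differentiation and Jensen's inequality. The temperature stays fixed, and we differentiate the entropy of $e^{\min(f,t)}$ in the truncation level $t$. Both proofs pass from one variable to $n$ by the standard subadditivity of entropy, whose short proof is included. The same calculation also gives a sharper bound (Proposition 3).

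## 2 A bound on the entropy in one variable

For a probability space $(\Omega,\mathcal M,\mu)$, write $E$ for the expectation and $\mathcal A(\Omega)$ for the bounded measurable real functions. If $g=e^f$ with $f\in\mathcal A(\Omega)$, put

$$\operatorname{Ent}(g)=E[g\ln g]-E[g]\ln E[g].$$

**Lemma 1** *For every $f\in\mathcal A(\Omega)$,*

$$\operatorname{Ent}(e^f)\le \frac12\,E_{x\sim\mu}E_{x'\sim\mu}\left[e^{f(x)}\big(f(x)-f(x')\big)_+^2\right].$$

**Proof.** Let $a=\inf f$ and $b=\sup f$. For $t\in[a,b]$ set $f_t=\min(f,t)$ and

$$H(t)=\operatorname{Ent}(e^{f_t})=E\big[f_te^{f_t}\big]-E\big[e^{f_t}\big]\ln E\big[e^{f_t}\big].$$

Then $H(a)=0$ and $H(b)=\operatorname{Ent}(e^f)$. As a function of $t$, $f_t$ is $1$-Lipschitz, takes values in $[a,b]$ and has right derivative $1_{f>t}$. Hence $H$ is Lipschitz, and by dominated convergence its right derivative is

$$H'(t)=e^t\mu\{f>t\}\left(t-\ln E\big[e^{f_t}\big]\right).$$

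Jensen's inequality gives $t-\ln E[e^{f_t}]\le t-E[f_t]=E[(t-f)_+]$, so

$$H'(t)\le e^t\mu\{f>t\}\,E[(t-f)_+]\le E\big[e^f1_{f>t}\big]\,E[(t-f)_+].\tag{1}$$

Integrating over $[a,b]$ and using Fubini's theorem, we obtain

$$\operatorname{Ent}(e^f)\le E_{x\sim\mu}E_{x'\sim\mu}\left[e^{f(x)}\int_a^{f(x)}\big(t-f(x')\big)_+\,dt\right].$$

The inner integral equals $\frac12\big(f(x)-f(x')\big)_+^2$. ■

Truncation is a classical device for Sobolev-type inequalities; see for example [1]. The closest use of such an idea that I know is by Kulik and Tymoshkevych [4]. They follow the entropy along a martingale obtained by replacing a function by its conditional mean outside a growing set, and arrive at a different bound, of chi-square type.

## 3 Background on product spaces

Nothing in this section is new. From now on $(\Omega,\mathcal M,\mu)$ is the product of probability spaces $(\Omega_k,\mathcal M_k,\mu_k)$, $1\le k\le n$. For $y\in\Omega_k$, the function $S_y^kf$ is obtained from $f$ by setting its $k$-th argument equal to $y$. We write $E_kf=E_{y\sim\mu_k}[S_y^kf]$, and $\operatorname{Ent}_k$ for the entropy formed with $E_k$ in place of $E$.

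In the notation of [6, 7], the thermal expectation and the entropy at $\beta$ are

$$E_{\beta f}[h]=\frac{E[he^{\beta f}]}{E[e^{\beta f}]},\qquad S_f(\beta)=\beta E_{\beta f}[f]-\ln E\big[e^{\beta f}\big]=\frac{\operatorname{Ent}(e^{\beta f})}{E[e^{\beta f}]}.$$

Subadditivity states that, for $g=e^f$ with $f\in\mathcal A(\Omega)$,

$$\operatorname{Ent}(g)\le\sum_{k=1}^nE\big[\operatorname{Ent}_k(g)\big].\tag{2}$$

It follows by the usual telescoping argument (compare [3, Theorem 4.22] and [6, Theorem 6]). Put $g_0=g$ and $g_k=E_kg_{k-1}$, so that $g_n=E[g]$. Then $\operatorname{Ent}(g)=\sum_kE[g\ln(g_{k-1}/g_k)]$, while $E[\operatorname{Ent}_k(g)]=E[g\ln(g/E_kg)]$. Since $\ln u\le u-1$,

$$\operatorname{Ent}(g)-\sum_kE\big[\operatorname{Ent}_k(g)\big]=\sum_kE\left[g\ln\frac{g_{k-1}\,E_kg}{g_k\,g}\right]\le\sum_kE\left[\frac{g_{k-1}}{g_k}\,E_kg-g\right]=0.$$

The last equality holds because $E_k[g_{k-1}/g_k]=1$ and $E_kg$ does not depend on $x_k$.

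## 4 The exponential Efron-Stein inequality

The operator $V^+$ of Boucheron, Lugosi and Massart [2] is

$$V^+(f)=\sum_{k=1}^nE_{y\sim\mu_k}\left[\big(f-S_y^kf\big)_+^2\right].$$

The following is Theorem 2 of [7].

**Theorem 2** *For every $f\in\mathcal A(\Omega)$ and $\beta>0$,*

$$S_f(\beta)\le\frac{\beta^2}{2}\,E_{\beta f}\big[V^+(f)\big].$$

**Proof.** Apply Lemma 1 to $\beta f$ as a function of $x_k$, with the other coordinates fixed:

$$\operatorname{Ent}_k(e^{\beta f})\le\frac{\beta^2}{2}\,E_k\left[e^{\beta f}\,E_{y\sim\mu_k}\left[\big(f-S_y^kf\big)_+^2\right]\right].$$

Take expectations and sum over $k$. By (2), $\operatorname{Ent}(e^{\beta f})\le\frac{\beta^2}{2}E[e^{\beta f}V^+(f)]$. Now divide by $E[e^{\beta f}]$. ■

## 5 Sharpening the quadratic term

This section is not needed for Theorem 2. It records what is gained by omitting the second inequality in (1). For $u\in\mathbb R$ let $\phi(u)=e^{-u}+u-1$, so that $0\le\phi(u)\le u^2/2$ when $u\ge0$.

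**Proposition 3** *For every $f\in\mathcal A(\Omega)$ and $\beta>0$,*

$$S_f(\beta)\le E_{\beta f}\left[\sum_{k=1}^nE_{y\sim\mu_k}\Big[\phi\big(\beta(f-S_y^kf)_+\big)\Big]\right].\tag{3}$$

*Conversely, suppose that $\chi:[0,\infty)\to\mathbb R$ satisfies $\chi(0)=0$, and that (3) holds with $\chi$ in place of $\phi$ for $n=1$ on every two-point probability space. Then $\chi\ge\phi$ on $[0,\infty)$.*

**Proof.** For $r,s\in[a,b]$ we have

$$\int_a^re^t(t-s)_+\,dt=e^r\phi\big((r-s)_+\big).$$

Integrating the first inequality in (1) therefore gives, on any probability space,

$$\operatorname{Ent}(e^f)\le E_{x\sim\mu}E_{x'\sim\mu}\left[e^{f(x)}\phi\big((f(x)-f(x'))_+\big)\right].$$

Using this instead of Lemma 1 in the proof of Theorem 2 yields (3).

For the converse, fix $u>0$ and take $n=1$, $\beta=1$. Let $f$ equal $u$ with probability $p$ and $0$ otherwise. After multiplication by $E[e^f]$, the assumed inequality reads

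$$pue^u-\big(1+p(e^u-1)\big)\ln\big(1+p(e^u-1)\big)\le p(1-p)e^u\chi(u).$$

Dividing by $pe^u$ and letting $p\to0$ gives $\phi(u)\le\chi(u)$. ■

Since $\phi(u)/u^2\to1/2$ as $u\to0$, the constant $1/2$ in Theorem 2 cannot be lowered.

Inequality (3) should be compared with the two symmetrized logarithmic Sobolev inequalities of Massart [5]; see also [2] and [3, Chapter 6]. One of them is (3) without the positive part. The other is (3) with $\phi(u)$ replaced by $u(1-e^{-u})$, which is at least $\phi(u)$ for $u\ge0$. For bounded $f$ and $\beta>0$, inequality (3) implies both.

## References

[1] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana University Mathematics Journal* 44 (1995), 1033–1074.

[2] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Annals of Probability* 31 (2003), 1583–1614.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

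[4] A. Kulik, T. Tymoshkevych. A martingale bound for the entropy associated with a trimmed filtration on $\mathbb R^d$. *Modern Stochastics: Theory and Applications* 1 (2014), 151–165.

[5] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability* 28 (2000), 863–884.

[6] A. Maurer. Thermodynamics and concentration. *Bernoulli* 18 (2012), 434–454.

[7] *A note on exponential Efron-Stein inequalities.* Manuscript, July 6, 2017.
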